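\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\ts}{^T}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mat{A}}
\newcommand{\Ah}{\widehat{\mat{A}}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\Span}{Span}

\title{Two-Sided Convergence Bounds for Randomized Block Bidiagonalization with Variable Block Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
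We analyze randomized block Lanczos bidiagonalization in exact arithmetic when the block size grows on a prescribed schedule, so that the approximation space is a sum of $b$ Krylov spaces of different dimensions. Suppose that $\A$ has $n$ nonzero singular values, and that no cluster of relative width about $\gamma$ is larger than the initial block. We show that the quality of the approximation is then governed by the total dimension $\ell$. With probability $1-\delta$, all singular values of the approximation and of its error agree within a factor $1+\eps$ with those obtained by keeping the singular triplets at $\ell$ Fekete points of the spectrum, up to an additive shift in $\ell$ of $O(b\,\eps^{-1/2}\log(n/\gamma\delta\eps))$. A shift of order $b\,\eps^{-1/2}\log n$ is necessary in general. As a consequence, for inverse polynomial relative gaps and fixed $\eps,\eta>0$, a geometrically growing block size solves the fixed-accuracy problem in $O(\log^2n)$ iterations. Apart from an additive $O(\log n)$, it uses at most $1+\eta$ times the number of matrix-vector products that single-vector Lanczos needs on the same matrix for a tolerance smaller by the factor $1+\eps$.
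\end{abstract}

\section{Introduction}

This paper concerns the \emph{fixed-accuracy} problem: given $\A\in\R^{m\times n}$ and a tolerance $\tau$, find a matrix $\Ah$ of low rank with $\|\A-\Ah\|_F<\tau$. Hallman's algorithm \texttt{randUBV} \cite{hallman} solves it by running block Lanczos bidiagonalization \cite{glo} from a Gaussian block until the tolerance is met.

The user must choose a block size without knowing the rank. Small blocks tend to save matrix-vector products, while large blocks save passes over $\A$ and cope better with clusters. One remedy is to enlarge the block during the run, as in \cite{ye}. The search space is then a sum of Krylov spaces of unequal dimensions, and Hallman \cite[\S3.4, \S6]{hallman} points out that convergence results for such spaces are lacking. He also reports that on one of his test matrices the final rank barely changed with the block size. Kressner and Shao \cite{ks} describe a similar insensitivity in eigenvalue computations.

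The available theory treats a constant block size $b$. For a rank-$r$ approximation that is optimal within a factor $1+\eps$, Musco and Musco \cite{mm} show that $\widetilde O(r/\sqrt\eps)$ products suffice when $b=r$. Meyer, Musco, and Musco \cite{mmm} obtain this bound for $b=1$, and Chen, Epperly, Meyer, Musco, and Rao \cite{cemmr} obtain it for all $1\le b\le r$, in both cases with a logarithmic dependence on the gaps. For the spectral norm this rate is optimal in the worst case, up to logarithms \cite{bn,zhang}. Yuan, Gu, and Li \cite{ygl} prove superlinear convergence for decaying spectra. Kressner and Shao \cite{ks} find the sharp exponent of the $b$th order gap, with a prefactor that is exponential in the target dimension. These results do not show that two block sizes do comparable work on a \emph{given} matrix. That requires upper and lower bounds that match on each input.

For $b=1$ and in an asymptotic regime, a precise description is known. Kuijlaars \cite{kuijlaars}, building on Rakhmanov \cite{rakhmanov}, considers sequences of matrices with a limiting eigenvalue distribution and a number of steps proportional to $n$. He shows that the Ritz values follow a constrained equilibrium measure. The discrete counterpart of this measure is a set of Fekete points chosen from the spectrum \cite{beckermann}. Our aim is a description of this kind that holds for a single finite matrix and for sums of Krylov spaces of different dimensions.

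\subsection{Contributions}

Our main result is Theorem~\ref{thm:main}. It assumes exact arithmetic, Gaussian starting vectors, and the gap condition $\sigma_j^2\ge(1+\gamma)\sigma_{j+h}^2$ for all $j$, where $h$ is at most the initial block size. Put
\[
L\asymp\eps^{-1/2}\log\frac{n}{\gamma\delta\eps}.
\]
Suppose that a prescribed schedule has performed $\ell$ products with $\A$ and has reached block size $b$. The theorem says that, with probability $1-\delta$ and up to factors $1+\eps$, the approximation is at least as good as keeping $\ell-bL$ Fekete points of the spectrum, and no better than keeping $\ell+bL$ of them. This holds for each singular value of the approximation, for each singular value of the error, and for the Frobenius error after truncation to any rank. The Fekete points do not depend on the schedule, and the condition number of $\A$ does not appear.

Under the same gap condition we draw three conclusions.
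\begin{itemize}
\item \emph{The block size has only an additive effect.} Up to factors $1+\eps$ in the tolerance, any two prescribed schedules with block sizes between $h$ and $b$ stop within $O(bL)$ products of each other (Corollary~\ref{cor:stop}). The shift in Theorem~\ref{thm:main} cannot be $o(b\,\eps^{-1/2}\log n)$ (Proposition~\ref{prop:sharp}).
\item \emph{Few passes are compatible with few products.} A geometrically growing block stops after $O(\eta^{-1}L\log n)$ iterations. It uses at most $1+\eta$ times the number of products predicted by the Fekete points, plus $O(L+\eta^{-1}Lh\log h)$. It needs no knowledge of the rank or of $h$ (Corollary~\ref{cor:grow}).
\item \emph{The schedule may depend on the data.} After $k$ iterations the same description holds with $L$ replaced by $O(L+\sqrt{kL})$ (Corollary~\ref{cor:adapt}).
\end{itemize}
Our gap condition covers the whole nonzero spectrum, whereas \cite{cemmr,ks,mmm} need gaps only among the wanted singular values. Their bounds therefore also apply to some matrices for which ours give no information.

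The central step is Proposition~\ref{prop:key}. A determinant identity of order $b$ shows that the maximum-volume coordinates of a sum of $b$ Gaussian Krylov spaces satisfy the optimality conditions of the \emph{scalar} Fekete problem, up to the $b$th power of a polynomial factor. This loss does not grow with the number of iterations, which is why the final bounds are additive.

\subsection{Outline}
Section~\ref{sec:background} describes the process and introduces Fekete sets. Section~\ref{sec:sums} proves the central step, and section~\ref{sec:accuracy} derives the main theorem from it. Section~\ref{sec:consequences} applies the theorem to the fixed-accuracy problem, and section~\ref{sec:conclusions} lists some remaining questions.

\subsection{Notation}
The singular values of $\A$ are $\sigma_1\ge\dots\ge\sigma_n>0$, with $n\ge2$. Zero singular values have no effect on the spaces below, so for a rank-deficient matrix $n$ should be read as the rank. We put $\lambda_j=\sigma_j^2$, $\mat\Sigma=\operatorname{diag}(\sigma_j)$, and $\mat\Lambda=\mat\Sigma^2$. The rank-$r$ truncated SVD of $\mat M$ is $[\mat M]_r$, and $\mat\Pi_\cW$ is the orthogonal projector onto $\cW$. Unmarked norms are 2-norms.

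For $S\subseteq[n]=\{1,\dots,n\}$, the complement is $S^c$, the restriction of a vector is $\mat w_S$, and $\A_S$ is the sum of the terms of the SVD of $\A$ with indices in $S$. Implied constants are absolute except in section~\ref{sec:tolerance}. The Chebyshev polynomial $T_{2D}$ is even and bounded by $1$ on $[-1,1]$. For $0<\eps\le1$ it satisfies
\begin{equation}\label{eq:cheb}
T_{2D}(y)\ge T_{2D}(1+\eps)\ge\tfrac12(1+\sqrt{2\eps})^{2D}\ge\tfrac12e^{D\sqrt\eps},\qquad y\ge1+\eps.
\end{equation}

\section{Background}\label{sec:background}

In this section we describe the spaces to be analyzed and the two kinds of index sets that we will compare.

\subsection{Block bidiagonalization with augmentation}
A \emph{schedule} is a sequence of block sizes $b_1\le b_2\le\cdots$. Before iteration $k$, we orthogonalize $b_k-b_{k-1}$ new standard Gaussian vectors against all right Lanczos vectors and append them to the current block (here $b_0=0$). Vectors that become exactly dependent are dropped. After $k$ iterations the process has produced a factorization $\mat{UBV}\ts=\mat{UU}\ts\A$ with $\mat B$ block bidiagonal. Its squared error is $\|\A\|_F^2-\|\mat B\|_F^2$; see \cite[\S2.2, \S3.4]{hallman}.

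Each iteration replaces the right space $\mathcal V$ by the sum of $\mathcal V$, $\A\ts\A\mathcal V$, and the span of the new vectors. The left space is $\A\mathcal V$. If $\boldsymbol\omega_1,\boldsymbol\omega_2,\dots$ are the Gaussian vectors in the order drawn, it follows that the range of $\mat U$ is
\begin{equation}\label{eq:space}
\cK_{\mat q}=\sum_{c=1}^b\Span\{\A(\A\ts\A)^j\boldsymbol\omega_c:0\le j<q_c\},
\end{equation}
where $b=b_k$ and $q_c=\#\{i\le k:b_i\ge c\}$. We call $\mat q=(q_1,\dots,q_b)$ the \emph{depth vector}, and write
\[
\ell=q_1+\dots+q_b,\qquad \Ah=\mat\Pi_{\cK_{\mat q}}\A .
\]
The cost is at most $\ell$ products with each of $\A$ and $\A\ts$, made in $2k$ passes.

By rotational invariance we may take $\A=\mat\Sigma$. Let $\mat g_j\ts$ be row $j$ of $[\boldsymbol\omega_1,\dots,\boldsymbol\omega_b]$. Let $\cP$ be the $\ell$-dimensional space of real vector polynomials $\mat p=(p_1,\dots,p_b)\ts$ with $\deg p_c<q_c$. Then $\cK_{\mat q}$ is the image of $\cP$ under the map $\mat x$ given by
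\begin{equation}\label{eq:map}
\mat x(\mat p)_j=\sigma_j\,\mat g_j\ts\mat p(\lambda_j),\qquad j\in[n].
\end{equation}

\subsection{Fekete sets}
Throughout, $1\le h\le n$ and $0<\gamma\le1$ are such that
\begin{equation}\label{eq:gap}
\lambda_j\ge(1+\gamma)\lambda_{j+h},\qquad 1\le j\le n-h.
\end{equation}
Multiplicities up to $h$ are thus allowed. A depth vector is \emph{admissible} if $b\ge h$ and
\[
q_1=\dots=q_h\ge q_{h+1}\ge\dots\ge q_b\ge0.
\]
A schedule with $b_1\ge h$ produces admissible depth vectors.

\begin{definition}
Let $\kappa_{jk}=\max\{|\lambda_j-\lambda_k|,\ \gamma\min(\lambda_j,\lambda_k)\}$. A set $F\subseteq[n]$ is a \emph{Fekete set} if it maximizes $\prod_{j,k\in F,\,j<k}\kappa_{jk}$ among all sets of its size.
\end{definition}

Call $j$ and $k$ \emph{near} if $|\lambda_j-\lambda_k|<\kappa_{jk}$. By \eqref{eq:gap} this forces $|j-k|<h$, so fewer than $2h$ indices are near a given one. In particular, for $h=1$ the Fekete sets are the classical maximizers of the Vandermonde determinant. Considering separately whether the ratio of $\lambda_j$ and $\lambda_k$ exceeds $2$, we also find
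\begin{equation}\label{eq:kappa}
\tfrac\gamma2\max(\lambda_j,\lambda_k)\le\kappa_{jk}\le\max(\lambda_j,\lambda_k).
\end{equation}

\begin{definition}
Let $W_S(j)=\prod_{k\in S}\kappa_{jk}$ and $\rho_{ij}=\max(\lambda_i/\lambda_j,\lambda_j/\lambda_i)$. For $K\ge1$, a set $S$ is \emph{$(K,b)$-balanced} if
\[
W_S(j)\le(K\rho_{ij})^b\,W_S(i)\qquad\text{for all } i\in S,\ j\notin S.
\]
\end{definition}

The property persists when $K$ or $b$ is increased. If $F$ is a Fekete set, exchanging $i\in F$ for $j\notin F$ shows that $W_F(j)/\kappa_{ij}\le W_F(i)/\kappa_{ii}$. Since $\kappa_{ii}=\gamma\lambda_i$, every Fekete set is $(1/\gamma,1)$-balanced.

We will verify balance by evaluating a polynomial slightly off the real axis. Let
\[
\beta=\frac{\gamma}{9n},\qquad z_j=\lambda_j(1+\mathrm i\beta),\qquad \chi_S(z)=\prod_{k\in S}(z-\lambda_k).
\]
By \eqref{eq:kappa}, $|z_j-\lambda_k|\le(1+\frac2{9n})\kappa_{jk}$. In the other direction, $|z_j-\lambda_k|\ge\kappa_{jk}$ unless $j$ and $k$ are near, in which case $|z_j-\lambda_k|\ge\beta\lambda_j\ge\kappa_{jk}/(9n)$. Hence
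\begin{equation}\label{eq:Wchi}
(9n)^{-2h}W_S(j)\le|\chi_S(z_j)|\le2W_S(j),\qquad j\in[n].
\end{equation}

\subsection{Dominant sets}
A set $S$ is \emph{dominant} for a subspace $\cW\subseteq\R^n$ if $\cW$ has a basis
\begin{equation}\label{eq:dominant}
\mat e_i+\sum_{j\notin S}X_{ji}\mat e_j\quad(i\in S),\qquad |X_{ji}|\le1 .
\end{equation}
By Cramer's rule, the rows of a maximum-volume square submatrix of any basis matrix form a dominant set \cite{gt}. The vectors $\mat e_j-\sum_{i\in S}X_{ji}\mat e_i$, $j\notin S$, are a basis of $\cW^\perp$, so $S^c$ is dominant for $\cW^\perp$. All of these vectors have norm at most $\sqrt n$. Therefore
\begin{equation}\label{eq:domfacts}
\|\mat w\|\le n\|\mat w_S\|\quad(\mat w\in\cW),\qquad \operatorname{dist}(\mat e_j,\cW)\ge n^{-1/2}\quad(j\notin S).
\end{equation}

\section{Sums of Krylov spaces}\label{sec:sums}

In this section we show that the dominant sets of $\cK_{\mat q}$ are balanced. The idea is that if the space has not captured $\mat e_j$, then no polynomial that represents a unit vector can be large near $\lambda_j$. In the two lemmas, $\mat q$ is admissible with $b\le n$ and $q_1\le n$. For $0<\delta<1$ we put
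\[
d_j=\operatorname{dist}(\mat e_j,\cK_{\mat q}),\qquad C_j=\{k:|\lambda_k-\lambda_j|<\gamma\lambda_j/3\},\qquad K_0=6n/\delta .
\]
Since $(1+\gamma/3)/(1-\gamma/3)\le1+\gamma$, condition \eqref{eq:gap} gives $|C_j|\le h$.

\subsection{Bounds on the spectrum}
Randomness enters the main theorem only through the following leave-one-out argument.

\begin{lemma}\label{lem:random}
With probability at least $1-\delta/2$, the following hold for every $j\in[n]$.
\begin{enumerate}
\item[(i)] $\|\mat g_j\|\le K_0$.
\item[(ii)] There is a unit vector $\mat a_j\in\R^b$, supported on the first $h$ coordinates, such that $|\mat g_j\ts\mat a_j|\ge1/K_0$ and $\mat g_k\ts\mat a_j=0$ for $k\in C_j\setminus\{j\}$.
\item[(iii)] $d_j\sigma_j\|\mat p(\lambda_j)\|\le K_0\|\mat x(\mat p)\|$ for all $\mat p\in\cP$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Markov's inequality, (i) fails for some $j$ with probability at most $nb/K_0^2\le\delta/6$. A standard normal variable $\xi$ has $\Pr(|\xi|<1/K_0)\le1/K_0$. In (ii) there are at most $h-1$ orthogonality conditions, so $\mat a_j$ can be chosen independently of $\mat g_j$. Thus (ii) fails for some $j$ with probability at most $\delta/6$.

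For (iii), condition on all rows other than $\mat g_j$. Let $\mat x'(\mat p)$ be $\mat x(\mat p)$ without its $j$th entry, and let
\[
M=\sup\{\sigma_j\|\mat p(\lambda_j)\|:\mat p\in\cP,\ \|\mat x'(\mat p)\|\le1\}.
\]
If $M=0$ there is nothing to prove. If $M=\infty$, some $\mat p$ has $\mat x'(\mat p)=\mat 0$ and $\mat p(\lambda_j)\ne\mat 0$. Then $\mat x(\mat p)$ is almost surely a nonzero multiple of $\mat e_j$, and $d_j=0$.

Otherwise the supremum is attained at some $\mat p_*$, and $\mat x(\mat p_*)_j=M\xi$ with $\xi$ standard normal. Dividing $\mat x(\mat p_*)$ by this entry shows that $d_j\le1/(M|\xi|)$. For every $\mat p$ we obtain
\[
d_j\sigma_j\|\mat p(\lambda_j)\|\le d_jM\|\mat x'(\mat p)\|\le\|\mat x(\mat p)\|/|\xi| .
\]
So (iii) also fails for some $j$ with probability at most $\delta/6$.
\end{proof}

\subsection{Bounds near the spectrum}
Next we extend (iii) to a disc about $\lambda_j$. This is the step that requires admissibility.

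\begin{lemma}\label{lem:disc}
On the event of Lemma~\ref{lem:random}, for all $j$, all $\mat p\in\cP$, and all complex $z$ with $|z-\lambda_j|\le\beta\lambda_j$,
\[
d_j\sigma_j\|\mat p(z)\|\le K_1\|\mat x(\mat p)\|,\qquad K_1=3n^2K_0^3 .
\]
\end{lemma}

\begin{proof}
Let $f$ be a nonzero component of $\mat p$ and let $R=\gamma\lambda_j/9$. Write $f=\psi\phi$, where $\psi$ is the monic polynomial formed from the zeros of $f$ within distance $R$ of $\lambda_j$. Both factors are real. Let $s=\deg\psi$. For $k\notin C_j$ we have $|\psi(\lambda_k)|\ge(2R)^s$, so (iii) gives
\[
d_k\sigma_k|\phi(\lambda_k)|\le K_0(2R)^{-s}\|\mat x(\mat p)\|,\qquad k\notin C_j .
\]
Because $\deg\phi<q_1=\dots=q_h$, the polynomial $\phi\,\mat a_j$ lies in $\cP$. Projecting $\mat x(\phi\,\mat a_j)$ onto $\cK_{\mat q}^\perp$ gives
\[
\sum_k\sigma_k\phi(\lambda_k)(\mat g_k\ts\mat a_j)\,\mat\Pi_{\cK_{\mat q}^\perp}\mat e_k=\mat 0 .
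\]
The terms with $k\in C_j\setminus\{j\}$ vanish. Isolating the term $k=j$ and using (i) and (ii), we get
\[
d_j\sigma_j|\phi(\lambda_j)|\le K_0^2\sum_{k\notin C_j}d_k\sigma_k|\phi(\lambda_k)|\le nK_0^3(2R)^{-s}\|\mat x(\mat p)\| .
\]
Now $|z-\lambda_j|\le R/n$, so $|\psi(z)|\le(2R)^s$. Every zero of $\phi$ is farther than $R$ from $\lambda_j$, so $|\phi(z)|\le(1+1/n)^n|\phi(\lambda_j)|$. Thus $d_j\sigma_j|f(z)|\le3nK_0^3\|\mat x(\mat p)\|$. The claim follows since $\mat p$ has at most $n$ components.
\end{proof}

\subsection{A determinant identity}
The matrix $\mat E(z)$ in the next proof has the form of the realization formulas used in tangential interpolation \cite{bgr}. Its determinant depends on the depths only through their sum.

\begin{proposition}\label{prop:key}
There is an absolute constant $C_0\ge1$ such that the following holds with $K=(n/\gamma\delta)^{C_0}$. Assume \eqref{eq:gap} and let $\mat q$ be admissible. With probability at least $1-\delta/2$, the space $\cK_{\mat q}$ has dimension $\min(\ell,n)$ and each of its dominant sets is $(K,b)$-balanced.
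\end{proposition}

\begin{proof}
Discard all but the first $n$ starting vectors and cap each depth at $n$. This leaves the space unchanged if $\ell<n$, and leaves the total depth at least $n$ otherwise. We may therefore assume $b,q_1\le n$ and work on the event of Lemma~\ref{lem:random}.

If $\cK_{\mat q}=\R^n$ there is nothing to prove. Otherwise some $d_j$ is positive, and Lemma~\ref{lem:disc} shows that $\mat x(\mat p)=\mat 0$ forces $\mat p$ to vanish on a disc. So $\mat x$ is injective and $\dim\cK_{\mat q}=\ell<n$.

Let $S$ be dominant, and let $\mat p_k\in\cP$, $k\in S$, represent the basis \eqref{eq:dominant}. Then
\begin{equation}\label{eq:lagrange}
\sigma_i\,\mat g_i\ts\mat p_k(\lambda_i)=\begin{cases}1,&i=k,\\0,&i\ne k,\end{cases}\qquad i,k\in S.
\end{equation}
By Lemma~\ref{lem:disc} and \eqref{eq:domfacts},
\begin{equation}\label{eq:pk}
\sigma_j\|\mat p_k(z_j)\|\le nK_1,\qquad k\in S,\ j\notin S .
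\end{equation}
For a nonreal number $y$, define the $b\times b$ matrix polynomial
\[
\mat E(z)=\mat I-(z-y)\sum_{k\in S}\frac{\sigma_k\,\mat p_k(z)\,\mat g_k\ts}{\lambda_k-y}.
\]
We claim that
\begin{equation}\label{eq:det}
\det\mat E(z)=\chi_S(z)/\chi_S(y).
\end{equation}
Row $c$ of $\mat E$ has degree at most $q_c$, so $\det\mat E$ has degree at most $\ell=|S|$. By \eqref{eq:lagrange}, $\mat g_i\ts\mat E(\lambda_i)=\mat 0$ for $i\in S$. If several indices $i\in S$ share a value $\lambda$, then \eqref{eq:lagrange} also shows that their vectors $\mat g_i$ are linearly independent. The nullity of $\mat E(\lambda)$, and hence the order of the zero of $\det\mat E$ at $\lambda$, is at least the number of such indices. Thus $\chi_S$ divides $\det\mat E$, and $\mat E(y)=\mat I$ gives \eqref{eq:det}.

Now take $y=z_i$ and $z=z_j$, where $i\in S$ and $j\notin S$. We have $|z_j-z_i|\le2\rho_{ij}\sigma_i\sigma_j$. The distance $|\lambda_k-z_i|$ is at least $\beta\lambda_i$. It is also at least the distance from $\lambda_k$ to the line through $0$ and $z_i$, which exceeds $\beta\lambda_k/2$. So $|\lambda_k-z_i|\ge\beta\sigma_i\sigma_k/2$. Together with \eqref{eq:pk} and (i), this gives
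\[
\|\mat E(z_j)\|\le1+2\rho_{ij}\sigma_i\sigma_j\sum_{k\in S}\frac{\sigma_k\,(nK_1/\sigma_j)\,K_0}{\beta\sigma_i\sigma_k/2}\le\frac{5n^2K_0K_1}{\beta}\,\rho_{ij}.
\]
Since $|\det\mat E|\le\|\mat E\|^b$ and $h\le b$, equations \eqref{eq:det} and \eqref{eq:Wchi} yield
\[
W_S(j)\le2(9n)^{2h}\|\mat E(z_j)\|^b\,W_S(i)\le\Big(\frac{810\,n^4K_0K_1}{\beta}\,\rho_{ij}\Big)^bW_S(i).
\]
The coefficient of $\rho_{ij}$ is at most a fixed power of $n/\gamma\delta$.
\end{proof}

Letting $\delta\to0$ shows that $\dim\cK_{\mat q}=\min(\ell,n)$ almost surely. For a constant block size $b\ge h$ there is consequently no exact deflation until the range of $\A$ is exhausted, and $\Ah$ is the approximation computed by \texttt{randUBV} in exact arithmetic with exact deflation.

\section{Approximation accuracy}\label{sec:accuracy}

It remains to show that balanced sets of similar size are nearly the same, and that a dominant set describes the singular values of nearby spaces. Both arguments are deterministic. We fix $0<\eps\le1$ and identify a set $S$ with the subspace $\Span\{\mat e_i:i\in S\}$.

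\subsection{Comparing subspaces}
Let $N_\cW(t)$ be the number of singular values of $\mat\Pi_\cW\mat\Sigma$ that exceed $t>0$, and let $N=N_{\R^n}$. Equivalently, $N_\cW(t)$ is the largest dimension of a subspace of $\cW$ on which
\[
Q_t(\mat w)=\sum_k(\lambda_k-t^2)w_k^2
\]
is positive definite. Let $e_r(\cW)=\|\mat\Sigma-[\mat\Pi_\cW\mat\Sigma]_r\|_F$. Then
\begin{equation}\label{eq:layer}
e_r(\cW)^2=\int_0^\infty\max\{N-N_\cW,\,N-r\}\,2t\,dt\ \ge\int_0^\infty\max\{N_{\cW^\perp},\,N-r\}\,2t\,dt .
\end{equation}
The equality restates $e_r(\cW)^2=\|\mat\Sigma\|_F^2-\sum_{k\le r}\sigma_k(\mat\Pi_\cW\mat\Sigma)^2$. For the inequality, write $[\mat\Pi_\cW\mat\Sigma]_r=\mat\Pi_{\mathcal Y}\mat\Sigma$ with $\mathcal Y\subseteq\cW$ and $\dim\mathcal Y\le r$. Then $e_r(\cW)^2=\int N_{\mathcal Y^\perp}\,2t\,dt$, and $N_{\mathcal Y^\perp}\ge\max\{N_{\cW^\perp},N-r\}$. For a coordinate subspace the two integrals in \eqref{eq:layer} coincide.

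\begin{definition}\label{def:order}
We write $\cW\preceq\cW'$ if, for all $t>0$ and all $r$,
\begin{enumerate}
\item[(a)] $N_\cW((1+\eps)t)\le N_{\cW'}(t)$;
\item[(b)] $N_{\cW'^\perp}((1+\eps)t)\le N_{\cW^\perp}(t)$;
\item[(c)] $e_r(\cW')\le(1+\eps)^2e_r(\cW)$.
\end{enumerate}
\end{definition}

The relation holds whenever $\cW\subseteq\cW'$. If $\cW'$ is a coordinate subspace, then (c) follows from (b) by rescaling $t$ in \eqref{eq:layer}. For a given $t$ we write
\[
I_+=\{k:\sigma_k>(1+\eps)t\},\qquad I_-=\{k:\sigma_k\le t\}.
\]

\subsection{Balanced sets}

\begin{lemma}\label{lem:balanced}
There is an absolute constant $C_1$ with the following property. Assume \eqref{eq:gap}, and let $S$ and $S'$ be $(K,b)$-balanced with $b\ge h$. If
\[
|S'|\ge|S|+C_1b\,\eps^{-1/2}\log(nK),
\]
then $S\preceq S'$.
\end{lemma}

\begin{proof}
We first separate repeated nodes. Let $\mu_k=\lambda_k(1-\frac{k\gamma}{2n^2})$. For $j<k$,
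\[
\mu_j-\mu_k=(\lambda_j-\lambda_k)\Big(1-\frac{j\gamma}{2n^2}\Big)+\frac{(k-j)\gamma\lambda_k}{2n^2}.
\]
This is at most $(1+\frac1{2n})\kappa_{jk}$. It is at least $\kappa_{jk}/(2n^2)$ if $j$ and $k$ are near, and at least $(1-\frac1{2n})\kappa_{jk}$ otherwise. Also $\mu_j/\mu_k\ge\rho_{jk}$. By \eqref{eq:kappa} we have $\kappa_{ii}\le2\kappa_{ij}$. The Lagrange polynomials on the nodes $\{\mu_k:k\in S\}$ therefore satisfy, for $i\in S$ and $j\notin S$,
\begin{equation}\label{eq:lebesgue}
\prod_{k\in S\setminus\{i\}}\frac{|\mu_j-\mu_k|}{|\mu_i-\mu_k|}\le4(2n^2)^{2h}\,\frac{W_S(j)/\kappa_{ij}}{W_S(i)/\kappa_{ii}}\le(K_2\rho_{ij})^b,\qquad K_2=32n^4K .
\end{equation}
The same holds for $S'$.

Fix $t$. We claim that
\begin{equation}\label{eq:exchange}
|(S\setminus S')\cap I_+|\le|(S'\setminus S)\setminus I_-| .
\end{equation}
Adding the contributions of $S\cap S'$ to both sides gives (a). Adding those of $(S\cup S')^c$ gives (b), and hence (c).

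Suppose that \eqref{eq:exchange} fails. Put $J=(S\setminus S')\cap I_+$ and $J'=(S'\setminus S)\cap I_-$. The set $(S\cup S')\setminus(J\cup J')$ then has fewer than $|S|$ elements, so a nonzero polynomial $p$ of degree less than $|S|$ vanishes at all of its nodes $\mu_k$. This polynomial cannot vanish on all of $S$ or on all of $S'$. Hence $J'$ is nonempty and
\[
M=\max_{i\in J}\mu_i^b|p(\mu_i)|>0 .
\]
Interpolating $p$ on $S$ and using \eqref{eq:lebesgue} with $\rho_{ij}\le\mu_i/\mu_j$, we find
\[
\mu_j^b|p(\mu_j)|\le nK_2^bM,\qquad j\in J'.
\]

Let $D=\lceil\eps^{-1/2}\log(4n^2K_2^{2b})\rceil$ and $\mu_*=\max_{j\in J'}\mu_j$, and define
\[
\tilde p(x)=x^{2b}\,T_{2D}\big(\sqrt{x/\mu_*}\big)\,p(x).
\]
For $C_1$ large enough, $\deg\tilde p<|S|+2b+D\le|S'|$. Let $i\in J$ attain $M$. Interpolating $\tilde p$ on $S'$ gives
\[
\mu_i^bM\,T_{2D}(1+\eps)\le|\tilde p(\mu_i)|\le\sum_{j\in J'}\Big(\frac{K_2\mu_i}{\mu_j}\Big)^b\mu_j^{2b}|p(\mu_j)|\le\mu_i^b\,n^2K_2^{2b}M .
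\]
This contradicts \eqref{eq:cheb}.
\end{proof}

\subsection{From dominant sets to singular values}
As in \cite{mmm}, we regard additional iterations as a Chebyshev filter applied to a shorter Krylov space. Passing to orthogonal complements then gives the bounds on the error.

\begin{lemma}\label{lem:filter}
Let $D=\lceil\eps^{-1/2}\log(4n^2/\sqrt\eps)\rceil$, and suppose that $\mat\Lambda^k\cW\subseteq\cW'$ for $0\le k\le D+1$. If $S$ is dominant for $\cW$ and $S'$ is dominant for $\cW'$, then $S\preceq\cW'$ and $\cW\preceq S'$.
\end{lemma}

\begin{proof}
Let $G=2n^2/\sqrt\eps$ and $f_t(x)=(x/t^2)\,T_{2D}(\sqrt x/t)$. Then $f_t(\mat\Lambda)\cW\subseteq\cW'$. By \eqref{eq:cheb},
\[
|f_t(\lambda_k)|\le1\ \text{ if }\sigma_k\le t,\qquad f_t(\lambda_k)\ge G\lambda_k/t^2\ \text{ if }\sigma_k\ge(1+\eps)t .
\]

The vectors $\mat w\in\cW$ that vanish on $S\setminus I_+$ form a space of dimension $N_S((1+\eps)t)$. For such $\mat w\ne\mat 0$, \eqref{eq:domfacts} gives
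\[
Q_t(f_t(\mat\Lambda)\mat w)\ge\eps t^2G^2\|\mat w_S\|^2-t^2\|\mat w\|^2>0 .
\]
This proves (a) for $S\preceq\cW'$.

The vectors $\mat w\in\cW$ that vanish on $S'\setminus I_-$ form a space of codimension at most $N_{S'}(t)$ in $\cW$. For these, \eqref{eq:domfacts} applied in $\cW'$ gives $\|f_t(\mat\Lambda)\mat w\|\le n\|\mat w_{I_-}\|$. Hence
\[
Q_{(1+\eps)t}(\mat w)\le\sum_{k\in I_+}\lambda_kw_k^2-\eps t^2\|\mat w_{I_-}\|^2\le t^2\Big(\frac{n^2}{G^2}-\eps\Big)\|\mat w_{I_-}\|^2\le0 .
\]
This proves (a) for $\cW\preceq S'$.

Since $\mat\Lambda$ is symmetric, $\mat\Lambda^k\cW'^\perp\subseteq\cW^\perp$ for $0\le k\le D+1$. These complements have dominant sets $S'^c$ and $S^c$. Applying the two inequalities just proved to this pair gives (b) for both relations. Part (c) for $\cW\preceq S'$ follows because $S'$ is a coordinate subspace.

It remains to prove (c) for $S\preceq\cW'$. If $S=[n]$, then $\cW'=\R^n$ and we are done. Otherwise let $\sigma_*=\max_{j\notin S}\sigma_j$, so that $\sigma_*\le e_r(S)$. Call $t$ \emph{regular} if no $\lambda_k$ lies in $(t^2,\,t^2+n^2\sigma_*^2/G^2]$. For regular $t$, put
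\[
u=\min\{t/(1+\eps),\ \sigma_*\},\qquad J=\{j\notin S:\sigma_j>u\},
\]
so that $|J|=N_{S^c}(t/(1+\eps))$.

Consider the vectors $\mat w\in\cW$ that vanish at every $k\in S\cup J$ with $\sigma_k\le t$. They form a space of dimension at least
\[
N_S(t)-\big(|J|-N_{S^c}(t)\big)=N(t)-|J|.
\]
The negative terms of $Q_t(f_u(\mat\Lambda)\mat w)$ all have $\sigma_k\le u$, so their sum is at least $-t^2n^2\|\mat w_S\|^2$. For $k\in S$ with $\sigma_k>t$, regularity gives
\[
(\lambda_k-t^2)f_u(\lambda_k)^2>\frac{n^2\sigma_*^2}{G^2}\cdot\frac{G^2t^2}{u^2}\ge n^2t^2 .
\]
Thus $Q_t(f_u(\mat\Lambda)\mat w)>0$ for $\mat w\ne\mat 0$, and
\[
N(t)-N_{\cW'}(t)\le N_{S^c}(t/(1+\eps))\qquad\text{for regular }t.
\]
The remaining values of $t^2$ have measure at most $n^3\sigma_*^2/G^2$, and the first integrand in \eqref{eq:layer} has $\max\{N-N_{\cW'},N-r\}\le n$. We conclude that
\[
e_r(\cW')^2\le(1+\eps)^2e_r(S)^2+\frac{n^4\sigma_*^2}{G^2}\le(1+\eps)^4e_r(S)^2 .\qedhere
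\]
\end{proof}

\subsection{The main theorem}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\A$ satisfy \eqref{eq:gap}, and let $\mat q=(q_1,\dots,q_b)$ be a fixed admissible depth vector with sum $\ell$. Let $\Ah$ be the projection of $\A$ onto the space \eqref{eq:space} generated by independent standard Gaussian vectors. For $0<\eps\le1$ and $0<\delta<1$, put
\begin{equation}\label{eq:L}
L=\Big\lceil\frac{C}{\sqrt\eps}\log\frac{n}{\gamma\delta\eps}\Big\rceil .
\end{equation}
With probability at least $1-\delta$, for all Fekete sets $F^-$ and $F^+$ with
\[
|F^-|\le\max(\ell-bL,\,0),\qquad|F^+|\ge\min(\ell+bL,\,n),
\]
and for all $j,r\in[n]$,
\begin{align}
(1+\eps)^{-1}\sigma_j(\A_{F^-})&\le\sigma_j(\Ah)\le(1+\eps)\,\sigma_j(\A_{F^+}),\label{eq:main1}\\
(1+\eps)^{-1}\sigma_j(\A-\A_{F^+})&\le\sigma_j(\A-\Ah)\le(1+\eps)\,\sigma_j(\A-\A_{F^-}),\label{eq:main2}\\
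(1+\eps)^{-1}\|\A-[\A_{F^+}]_r\|_F&\le\|\A-[\Ah]_r\|_F\le(1+\eps)\,\|\A-[\A_{F^-}]_r\|_F.\label{eq:main3}
\end{align}
\end{theorem}

\begin{proof}
With $D$ as in Lemma~\ref{lem:filter}, define the admissible depth vectors
\[
q_c^-=\max(q_c-D-1,\,0),\qquad q_c^+=q_c+D+1 .
\]
Let $S^\pm$ be dominant for $\cK_{\mat q^\pm}$. Lemma~\ref{lem:filter}, applied to the pairs $(\cK_{\mat q^-},\cK_{\mat q})$ and $(\cK_{\mat q},\cK_{\mat q^+})$, gives $S^-\preceq\cK_{\mat q}\preceq S^+$.

By Proposition~\ref{prop:key}, with probability at least $1-\delta$ both $S^-$ and $S^+$ are $(K,b)$-balanced, and
\[
|S^-|\ge\min\{\ell-b(D+1),\,n\},\qquad|S^+|\le\ell+b(D+1).
\]
The Fekete sets are also $(K,b)$-balanced, since $K\ge1/\gamma$. Choose $C$ so that $L\ge D+1+C_1\eps^{-1/2}\log(nK)$. If $F^-=\emptyset$ or $S^-=[n]$, then $F^-\preceq S^-$ by inclusion. Otherwise it holds by Lemma~\ref{lem:balanced}. In the same way $S^+\preceq F^+$, by inclusion if $F^+=[n]$ and by Lemma~\ref{lem:balanced} otherwise. Altogether,
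\[
F^-\preceq S^-\preceq\cK_{\mat q}\preceq S^+\preceq F^+ .
\]
Parts (a), (b), and (c) of Definition~\ref{def:order} now give \eqref{eq:main1}, \eqref{eq:main2}, and \eqref{eq:main3}, with the factor $(1+\eps)^4\le1+15\eps$ in place of $1+\eps$. Replacing $\eps$ by $\eps/15$ and enlarging $C$ completes the proof.
\end{proof}

The nonzero singular values of $\Ah$ are those of $\mat B$, so \eqref{eq:main1} describes which singular values the process finds. The bounds \eqref{eq:main2} carry over to every unitarily invariant norm of the error.

\begin{remark}\label{rem:balanced}
The proof uses only that $F^\pm$ are balanced. They may be replaced by any $(K',b)$-balanced sets if $L$ is increased by $O(\eps^{-1/2}\log K')$.
\end{remark}

\section{Consequences for the fixed-accuracy problem}\label{sec:consequences}

Throughout this section we assume exact arithmetic and \eqref{eq:gap}. We let $L$ be as in \eqref{eq:L}, with $C$ enlarged by an absolute factor where a union bound requires it. The process stops at the first iteration with $\|\A-\Ah\|_F<\tau$. We compare its cost with
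\[
\ell_*(\tau)=\min\{|F|:F\text{ is a Fekete set and }\|\A-\A_F\|_F<\tau\},
\]
which involves neither the schedule nor the starting vectors.

\subsection{Block size}

\begin{corollary}\label{cor:stop}
Fix a schedule with $b_1\ge h$. With probability at least $1-\delta$, the following holds for every $\tau>0$. If the process stops at iteration $k$, then $\ell_k=b_1+\dots+b_k$ satisfies
\[
\ell_*\big((1+\eps)\tau\big)-b_kL\ \le\ \ell_k\ \le\ \ell_*\big(\tau/(1+\eps)\big)+b_k(L+1).
\]
\end{corollary}

\begin{proof}
The error is almost surely zero after $n$ iterations. Apply Theorem~\ref{thm:main} to each of these iterations with failure probability $\delta/n$. At iteration $k$, \eqref{eq:main2} shows that a Fekete set of size $\min(\ell_k+b_kL,n)$ has error below $(1+\eps)\tau$. This is the lower bound. The upper bound is clear if $k=1$. If $k>1$, then $\ell_{k-1}-b_{k-1}L<\ell_*(\tau/(1+\eps))$, because otherwise \eqref{eq:main2} would have stopped the process at iteration $k-1$.
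\end{proof}

Suppose that one such schedule reaches the tolerance $\tau$ with $\ell'$ products and final block size $b'$. With probability at least $1-2\delta$, a second one, with final block size $b$, reaches $(1+\eps)^2\tau$ with at most $\ell'+(b+b')(L+1)$ products. The coefficient of $\ell'$ is exactly one. This agrees with the insensitivity to block size reported in \cite{hallman,ks}.

The shift in Theorem~\ref{thm:main} cannot be improved in general, apart from its dependence on $\gamma$ and $\delta$. The following example is of the type used in \cite{bn}.

\begin{proposition}\label{prop:sharp}
Let $0<\eps\le1/4$ and $n=n_0+1$ with $n_0\ge(b/\eps)^4$. There is a matrix satisfying \eqref{eq:gap} with $h=1$ and $\gamma=n_0^{-2}$ that has the following property. After $q=\lfloor(\log n_0)/(48\sqrt\eps)\rfloor$ iterations with constant block size $b$,
\[
\|\A-\Ah\|_2>(1+\eps)\|\A-\A_F\|_2\qquad\text{for every Fekete set with }|F|\ge2,
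\]
with probability tending to $1$ as $n\to\infty$, uniformly in $b$ and $\eps$.
\end{proposition}

\begin{proof}
Let $\sigma_1=1+4\eps$ and $\sigma_{k+1}=\cos\frac{(2k-1)\pi}{4n_0}$ for $1\le k\le n_0$. For $1\le k<n_0$,
\[
\lambda_{k+1}-\lambda_{k+2}=\sin\frac{k\pi}{n_0}\,\sin\frac{\pi}{2n_0}\ge n_0^{-2}.
\]
Also $\lambda_1/\lambda_2\ge1+8\eps$, so \eqref{eq:gap} holds. A Fekete set with at least two elements contains the index $1$, since moving its largest node to $\lambda_1$ would otherwise increase the product. Thus $\|\A-\A_F\|_2<1$.

Each $\mat x\in\cK_{\mat q}$ has the form $x_k=\sum_{c\le b}\sum_{j<q}a_{cj}\,g_{kc}\,T_{2j+1}(\sigma_k)$. By discrete orthogonality of the cosines, the matrix of the quadratic form $\mat a\mapsto\sum_{k\ge2}x_k^2$ has mean $(n_0/2)\mat I$. Each of its entries has variance at most $2n_0$. By Markov's inequality for the squared Frobenius norm, $\|\mat x\|^2\ge n_0\|\mat a\|^2/4$ for all $\mat a$, except with probability $32(bq)^2/n_0$. This tends to zero because $bq\le n_0^{1/4}\log n_0$.

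On the other hand, $T_{2q}(\sigma_1)^2\le e^{12q\sqrt\eps}\le n_0^{1/4}$, so $x_1^2\le q\,n_0^{1/4}\|\mat g_1\|^2\|\mat a\|^2$. It follows that
\[
\|\mat\Pi_{\cK_{\mat q}}\mat e_1\|^2\le4q\,n_0^{-3/4}\|\mat g_1\|^2 .
\]
The right side has mean at most $4n_0^{-1/2}\log n_0$, which is $o(\eps)$. With probability tending to $1$, we therefore have $\|\A-\Ah\|_2\ge\sigma_1\sqrt{1-\eps}\ge1+2\eps$.
\end{proof}

Hence the upper bound in \eqref{eq:main2} fails if the shift $bL$ is replaced by any number up to $bq-2$.

\subsection{Growing block size}
The shift is small relative to $\ell$ as long as $b$ is a small fraction of $\ell/L$. This suggests increasing the block size in proportion to the work already done. The resulting schedule can start from a single vector, whatever the value of $h$.

\begin{corollary}\label{cor:grow}
Let $\tau>0$, $0<\eta\le1$, and $\theta=\eta/(4L)$, and use the schedule $b_k=\lceil(1+\theta)^{k-1}\rceil$. With probability at least $1-\delta$, the process stops after $O(\eta^{-1}L\log n)$ iterations and at most
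\[
(1+\eta)\,\ell_*\big(\tau/(1+\eps)\big)+O\big(L+\eta^{-1}Lh\log h\big)
\]
products with each of $\A$ and $\A\ts$.
\end{corollary}

\begin{proof}
Write $\ell_*=\ell_*(\tau/(1+\eps))$, $\ell_k=b_1+\dots+b_k$, and $\ell_0=0$. Summing the geometric series gives
\begin{equation}\label{eq:geom}
(1+\theta)^k\le1+\theta\ell_k,\qquad\text{and hence}\qquad b_k\le\theta\ell_{k-1}+2 .
\end{equation}
The block size is less than $h$ during at most $k_0=\lceil\log h/\log(1+\theta)\rceil$ iterations. Put $\Delta=(h-1)k_0$, so that $\Delta=O(\theta^{-1}h\log h)$. Let $k$ be the first iteration with
\[
(1-\theta L)\,\ell_k\ge\ell_*+\Delta+2L .
\]
Then $\ell_k>\Delta$, so $b_k\ge h$.

At this iteration $q_1-q_h\le k_0$. The depth vector with entries $\min(q_c,q_h)$ is therefore admissible and has sum at least $\ell_k-\Delta$. By \eqref{eq:geom} this sum is at least $\ell_*+b_kL$. Theorem~\ref{thm:main} shows that its space has error below $\tau$ with probability at least $1-\delta$. That space is contained in $\cK_{\mat q}$, so the process has stopped by iteration $k$.

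By the minimality of $k$,
\[
\ell_k\le(1+\theta)\ell_{k-1}+2\le\frac{1+\eta/4}{1-\eta/4}\,(\ell_*+\Delta+2L)+2\le(1+\eta)(\ell_*+\Delta+2L)+2 .
\]
Finally, $\theta\ell_k=O(n\log n)$, so \eqref{eq:geom} gives $k=O(\theta^{-1}\log n)$.
\end{proof}

For example, let $h=1$, let $1/\gamma$ and $1/\delta$ be polynomial in $n$, and fix $\eps$ and $\eta$. Suppose that single-vector Lanczos needs $\ell'$ sequential steps to reach the tolerance $\tau/(1+\eps)^2$. By Corollaries~\ref{cor:stop} and~\ref{cor:grow}, with probability at least $1-2\delta$ the growing schedule reaches $\tau$ with at most $(1+\eta)\ell'+O(\log n)$ products in $O(\log^2n)$ iterations.

\subsection{Adaptive block size}
If the block size is chosen by inspecting the singular values of $\mat B$, as suggested in \cite[\S3.1.1]{hallman}, the depth vector depends on the starting vectors. The following uniform statement covers every rule of this kind that starts with at least $h$ vectors and enlarges the block with new Gaussian vectors.

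\begin{corollary}\label{cor:adapt}
Let $\boldsymbol\omega_1,\dots,\boldsymbol\omega_n$ be independent standard Gaussian vectors. With probability at least $1-\delta$, the conclusions of Theorem~\ref{thm:main} hold simultaneously for all admissible $\mat q$ with $b\le n$ and $1\le q_1\le n$, with $L$ replaced by $O(L+\sqrt{q_1L})$.
\end{corollary}

\begin{proof}
Fix $q_1=k$ and let $M=L+\lceil\sqrt{kL}\rceil$. In the proof of Theorem~\ref{thm:main}, use instead the admissible vectors
\[
q_c^-=M\max(\lfloor q_c/M\rfloor-1,\,0),\qquad q_c^+=M(\lceil q_c/M\rceil+1).
\]
Lemma~\ref{lem:filter} still applies because $M\ge D+1$, and $|q_c^\pm-q_c|\le2M$.

These vectors are nonincreasing, and their entries come from a fixed set of at most $k/M+3$ values. As $\mat q$ varies there are thus at most $(n+1)^{k/M+3}$ of them. Apply Proposition~\ref{prop:key} to each, with $\delta$ replaced by $\delta\,n^{-1}(n+1)^{-k/M-3}$, and take a union bound over these vectors and over $k$. Lemma~\ref{lem:balanced} now requires a difference in size of $O(bL(1+k/M))$. The total shift is $O(b(M+L+kL/M))=O(b(L+\sqrt{kL}))$.
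\end{proof}

\subsection{Stopping tolerance}\label{sec:tolerance}
Because the bounds are additive, they preserve leading constants. We illustrate this with algebraic decay, the setting of the first two test matrices in \cite{hallman}. Here $h=1$ and $\gamma=1/n$ satisfy \eqref{eq:gap}, and implied constants may depend on the exponent $a$ and the limit $x$ below.

\begin{corollary}\label{cor:power}
Let $\sigma_j^2=j^{-a}$ with $a>1$, and put $c_a=\sqrt\pi\,\Gamma(1+\frac1a)/\Gamma(\frac12+\frac1a)$. Let $r\to\infty$ with $n\ge r^3$, and take any prescribed depth vectors with $\ell/r\to x\in(0,\infty)$ and $b\log n=o(r)$. Then, in probability,
\[
\frac{\|\A-\Ah\|_F^2}{\|\A-[\A]_r\|_F^2}\to\frac{c_a^a}{2}\,x^{1-a}.
\]
Moreover, $\|\A-[\Ah]_r\|_F/\|\A-[\A]_r\|_F\to1$ in probability if and only if $x\ge c_a$.
\end{corollary}

\begin{proof}
We discretize a mixture of arcsine laws, a standard representation of equilibrium measures (see \cite{br,kuijlaars}). Let $\xi$ have the arcsine law on $[0,1]$, so that $\mathbb E\xi=1/2$ and $\mathbb E\xi^{1/a}=1/c_a$. Put $t(u)=(c_a/u)^a$, and let $\nu$ be the measure of mass $\ell$ defined by
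\[
M(y)=\nu([y,\infty))=\int_0^\ell\Pr(t(u)\xi\ge y)\,du .
\]
The same integral over $(0,\infty)$ equals $y^{-1/a}$. With the convention $M(\lambda_0)=0$, it follows that $M(\lambda_j)-M(\lambda_{j-1})\le1$, and that $M(\lambda_j)=j$ for $j\le\ell/c_a$. Define
\[
S=\{j\in[n]:\lfloor M(\lambda_j)\rfloor>\lfloor M(\lambda_{j-1})\rfloor\}.
\]
Then $S$ contains every $j\le\ell/c_a$. Since $n\ge r^3$, we have $\nu([0,\lambda_n])\le\ell\sqrt{\lambda_n/t(\ell)}\to0$. For large $r$, the count $\#\{k\in S:\lambda_k\ge y\}$ thus differs from $M(y)$ by at most $2$ for all $y\ge0$, and by at most $y^{-1/a}$ for $y>1$. In particular $|S|=\ell+O(1)$.

On $[0,2]$, the function $y\mapsto\log|z_j-y|$ has size and total variation $O(\log n)$. Beyond $2$, its derivative is $O(1/y)$. Integration by parts gives
\[
\log|\chi_S(z_j)|=\int\log|z_j-y|\,d\nu(y)+O(\log n)=\int_0^\ell\Big(\log\frac{t(u)}4+g_{t(u)}(z_j)\Big)du+O(\log n),
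\]
where $g_t\ge0$ is the Green function of the complement of $[0,t]$ with pole at infinity. If $j\notin S$, then $\lambda_j\le t(u)$ for all $u\le\ell$, so $g_{t(u)}(z_j)=O(\sqrt\beta)=O(1/n)$. By \eqref{eq:Wchi}, $S$ is $(n^{O(1)},1)$-balanced.

Apply Remark~\ref{rem:balanced} to the sets constructed in this way for $\ell\pm o(r)$, with $\eps$ and $\delta$ fixed and then tending to zero. It suffices to prove both assertions with $\A_S$ in place of $\Ah$. Integrating the counts over $y$ gives
\[
\sum_{j\notin S}\lambda_j=\frac12\int_\ell^\infty t(u)\,du+O\big(t(\ell)+n^{1-a}\big)\sim\frac{c_a^a\,\ell^{1-a}}{2(a-1)}.
\]
Since $\|\A-[\A]_r\|_F^2\sim r^{1-a}/(a-1)$, the first assertion follows.

If $x\ge c_a$, then $S$ contains the first $(1-o(1))r$ indices, so $[\A_S]_r$ is asymptotically optimal. If $x<c_a$, fix $v$ with $x/c_a<v<1$. The number of indices $j\le vr$ outside $S$ is
\[
r\int_x^{c_av}\Pr\big(\xi\ge(s/(c_av))^a\big)\,ds+o(r),
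\]
which is at least a positive multiple of $r$. Each of them adds at least $(v^{-a}-1)r^{-a}$ to the optimal squared error. The ratio therefore stays bounded away from $1$.
\end{proof}

For $\sigma_j=1/j$ we have $c_2=\pi/2$. In the regime of the corollary, every schedule reaches the optimal rank-$r$ error at dimension $\ell\sim(\pi^2/8)\,r$. Its rank-$r$ truncation becomes asymptotically optimal at $\ell\sim(\pi/2)\,r$. The latter corresponds to a stopping tolerance of $\sqrt{\pi}/2\approx0.886$ times the target, close to the ratio $0.9$ used in several experiments in \cite[\S5.4]{hallman}.

\section{Conclusions}\label{sec:conclusions}

In exact arithmetic and under the gap condition \eqref{eq:gap}, a sum of $b$ Gaussian Krylov spaces with admissible depths approximates a matrix about as well as a Fekete subset of its singular triplets of the same total dimension. The uncertainty is a factor $1+\eps$ in accuracy and $L$ steps per starting vector. This gives a convergence theory for the spaces that Hallman asked about. It also shows that, for polynomially separated spectra, a growing block needs only polylogarithmically many passes at nearly the cost in products of single-vector Lanczos.

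Several questions are not settled here. We have not treated rounding errors, and we have not run numerical experiments; the constants in our proofs are too large to prescribe a growth rate in practice. We do not know whether the term $\sqrt{q_1L}$ in Corollary~\ref{cor:adapt} is needed, or whether the second logarithm in the iteration count of Corollary~\ref{cor:grow} can be removed when the rank is unknown. Finally, our lower bounds concern sums of Krylov spaces, and do not apply to arbitrary algorithms based on matrix-vector products.

\end{document}
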